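# A sharp forcing term for linearly constrained Lagrangian methods and the limits of the inexact Josephy–Newton framework

Claude

*Autonomous unpublished manuscript*

**Abstract** The inexact Josephy–Newton framework of Izmailov and Solodov covers sequential quadratic programming, its stabilized and quadratically constrained versions, and linearly constrained Lagrangian (LCL) methods. It allows LCL subproblems to be solved to any tolerance $o(t)$, where $t$ is the current optimality residual. We show that for $C^k$ problems, $k\ge2$, with affine inequality constraints, the tolerance $t^{2k-2}$ is a threshold. It can be met near every semistable solution whose tangent quadratic program is stable under polynomial perturbations of degree $k$, and for $k\ge3$ two evaluations of derivatives up to order $k$ suffice. For tolerances $t^p$ with $p>2k-2$, a deterministic algorithm may need order $\log(1/t)$ evaluations for one subproblem, even under linear independence and second-order sufficiency. For tolerances $o(t^{2k-2})$, subproblems may have no solution near a saddle point with the above stability property. In particular, there is a polynomial problem in 27 variables with a saddle point at which the three quadratic methods converge, whatever the higher-order terms, while exact LCL breaks down. Finally, we ask whether rational second-order data at a semistable solution guarantee convergence for all $C^2$ problems. This is decidable for the three quadratic methods, and not even semidecidable for LCL with tolerance $o(t^2)$.

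**Keywords** Josephy–Newton method · Linearly constrained Lagrangian method · Sequential quadratic programming · Semistability · Forcing term · Lower bound

## 1 Introduction

We consider Newton-related methods for the problem

$$\text{minimize } f(x)\quad\text{subject to}\quad F(x)=0,\quad G(x)\le0, \tag{1.1}$$

with data of class at least $C^2$. Let $L$ be the Lagrangian and $z=(x,\lambda,\mu)$. The Karush–Kuhn–Tucker (KKT) system is the generalized equation

$$\Phi(z)+N(z)\ni0,\qquad \Phi(z)=\Big(\frac{\partial L}{\partial x}(z),F(x),G(x)\Big). \tag{1.2}$$

Here $N(z)=\{0\}\times\{0\}\times\{y\ge0\mid\langle\mu,y\rangle=0\}$ if $\mu\ge0$, and $N(z)=\emptyset$ otherwise. The natural residual is $\sigma(z)=\|(\frac{\partial L}{\partial x}(z),F(x),\min\{\mu,-G(x)\})\|$.

Whenever LCL methods are discussed, $G$ is assumed affine. Fix a penalty parameter $c\ge0$ and a *forcing function* $\varphi\ge0$, with $\varphi(0)=0$ and $\varphi(t)=o(t)$. At the iterate $z$, the *truncated LCL* (tLCL) method of [9] accepts any $z^+$ satisfying

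$$\begin{aligned}
&\|f'(x^+)+F'(x^+)^{\rm T}(\lambda+cF(x^+))+F'(x)^{\rm T}(\lambda^+-\lambda)+(G')^{\rm T}\mu^+\|\le\varphi(\sigma(z)),\\
&\|F(x)+F'(x)(x^+-x)\|\le\varphi(\sigma(z)),\qquad \min\{\mu^+,-G(x^+)\}=0.
\end{aligned}\tag{1.3}$$

The choice $\varphi\equiv0$ is the exact LCL method, which goes back to [14].

The other methods of [9] solve $\Phi_z(z^+)+N(z^+)\ni0$, where

$$\Phi_z(z^+)=\Big(\frac{\partial L_z}{\partial x}(z^+),\ F_z(x^+)-\nu_z(\lambda^+-\lambda),\ G_z(x^+)-\nu_z(\mu^+-\mu)\Big) \tag{1.4}$$

and $L_z$ is the Lagrangian of model data $f_z,F_z,G_z$. We call them the *quadratic methods*:

- Sequential quadratic programming (SQP) uses $f_z(x+d)=\langle f'(x),d\rangle+\frac12\frac{\partial^2L}{\partial x^2}(z)[d,d]$, linearized constraints, and $\nu_z=0$.
- Stabilized SQP uses the same data with $\nu_z=\sigma(z)$.
- Sequential quadratically constrained quadratic programming uses the second-order Taylor polynomials of $f,F,G$ at $x$, and $\nu_z=0$.

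A solution $\bar z$ of (1.2) is *semistable* [1] if $\Phi(z)+N(z)\ni r$ implies $\|z-\bar z\|=O(\|r\|)$ for $z$ near $\bar z$. We say that a method *converges locally* at $\bar z$ if, for every small $\delta>0$ and every starting point close enough to $\bar z$, it has a trajectory with steps of length at most $\delta$, and all such trajectories converge to $\bar z$ superlinearly.

**Theorem 1.1** ([9]) *Let $\bar z$ be semistable. Each of the four methods converges locally at $\bar z$ if and only if*

(S) *its subproblem at each $z$ near $\bar z$ has a solution $z^+$ such that $z^+\to\bar z$ as $z\to\bar z$.*

*The rate is quadratic if the second derivatives are Lipschitz-continuous and, for tLCL, $\varphi(t)=O(t^2)$.*

Sufficiency is [9, Theorem 2.1], whose proof allows any small $\delta$. The perturbation estimates it requires hold for these methods by Taylor's formula. Necessity is immediate from the definition.

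In [9], condition (S) is verified method by method under the strict Mangasarian–Fromovitz constraint qualification (SMFCQ) and the second-order sufficient condition (SOSC). At a local minimizer, these two together are equivalent to semistability [1]. Two questions remain. Are all forcing functions equally usable under these assumptions? Beyond minimizers, can (S) be derived for all four methods from a stability property of the linearized problem?

The analysis of LCL was extended to Lipschitzian derivatives in [8]. Perturbed subproblems are known to be solvable under metric regularity [4], and nonzero topological degree gives another criterion [6]. Newton subproblems can also be unsolvable near a semistable solution; see [7, Example 5.13]. In that example, however, the linearized problem is itself unstable. To our knowledge, neither a threshold for the forcing term nor a failure of LCL at a solution with a stable linearization has appeared before.

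In Sect. 2, we prove convergence of tLCL with forcing term $t^{2k-2}$ under an assumption weaker than that of [9]. Section 3 shows that this exponent is sharp for the cost of a step, already under SOSC. Section 4 shows that it is sharp for the existence of a step under the weaker assumption. Section 5 compares the weakest second-order hypotheses for the four methods.

We use the following notation. Let $H=\frac{\partial^2L}{\partial x^2}(\bar z)$ and $q(\xi)=\frac12\langle H\xi,\xi\rangle$. The rows of $A$ are the gradients at $\bar x$ of the equality constraints and of the inequalities with $\bar\mu_j>0$. The rows of $B$ are the gradients of the remaining active inequalities. The *tangent quadratic program* minimizes $q$ on $C=\{\xi\mid A\xi=0,\ B\xi\le0\}$. Semistability holds if and only if

$$H\xi+A^{\rm T}u+B^{\rm T}v=0,\qquad A\xi=0,\qquad\min\{v,-B\xi\}=0 \tag{1.5}$$

has only the zero solution. In that case $\sigma(z)$ and $\|z-\bar z\|$ have the same order near $\bar z$; see [1, 10]. Finally, $a_+=\max\{a,0\}$, componentwise.

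## 2 Solvability of subproblems

Let $\bar z$ be semistable. Since $F'$ is locally Lipschitz-continuous, any solution of (1.3) satisfies (1.2) with an error $O(\|z^+-z\|^2+\varphi(\sigma(z)))$. Hence all solutions of (1.3) in a fixed small neighborhood of $\bar z$ satisfy

$$\|z^+-\bar z\|=O\big(\|z-\bar z\|^2+\varphi(\sigma(z))\big). \tag{2.1}$$

**Definition 2.1** Let $k\ge2$. A semistable solution is *$k$-stable* if there exists $\eta>0$ with the following property. Let $\nu\in[0,\eta]$, and let $\tilde q,\tilde F,\tilde G$ be polynomial of degree at most $k$, with coefficients within $\eta$ of those of $q(\xi),A\xi,B\xi$. Then the system

$$\tilde q'(\xi)+\tilde F'(\xi)^{\rm T}u+\tilde G'(\xi)^{\rm T}v=0,\qquad \tilde F(\xi)=\nu u,\qquad\min\{v,\nu v-\tilde G(\xi)\}=0 \tag{2.2}$$

has a solution with $\|(\xi,u,v)\|\le1$.

This property depends only on $(H,A,B)$. It is expressed by a first-order sentence over the reals, so for rational data it is decidable by Tarski's theorem [17].

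**Lemma 2.1** *Let $\bar z$ be $k$-stable and write $\varepsilon=\|z-\bar z\|$. Suppose that the model data in (1.4) are polynomial of degree at most $k$, that $0\le\nu_z\to0$, and that $\Phi_z-\Phi=o(\varepsilon)$ uniformly on the ball of radius $3\varepsilon$ about $\bar z$. Then, for small $\varepsilon>0$, the inclusion $\Phi_z(z^+)+N(z^+)\ni0$ has a solution with $\|z^+-\bar z\|\le\varepsilon$.*

*Proof* Set
$$\tilde q(\xi)=\varepsilon^{-2}\big(L_z(\bar x+\varepsilon\xi,\bar\lambda,\bar\mu)-L_z(\bar z)\big).$$
Let $\tilde F(\xi)$ and $\tilde G(\xi)$ be the constraint components of $\varepsilon^{-1}\Phi_z(\bar x+\varepsilon\xi,\bar\lambda,\bar\mu)$ that correspond to the rows of $A$ and $B$. By assumption, $(\tilde q',\tilde F,\tilde G)\to(H\xi,A\xi,B\xi)$ uniformly for $\|\xi\|\le2$. The degrees are bounded, so the coefficients converge. Thus (2.2) with $\nu=\nu_z$ has a solution of norm at most 1.

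Put $z^+=\bar z+\varepsilon(\xi,u,v)$, keeping the multipliers of inactive constraints at zero. For small $\varepsilon$, positive multipliers stay positive and inactive constraint components stay negative. The remaining conditions are exactly (2.2). □

**Theorem 2.1** *Let $\bar z$ be a semistable solution of (1.2).*

(a) *If $\bar z$ is 2-stable, the three quadratic methods converge locally.*

(b) *If $\bar z$ is $k$-stable, $f,F\in C^k$, and $\varphi(t)\ge\theta t^{2k-2}$ for some $\theta>0$ and all small $t$, then tLCL converges locally. For $k\ge3$, a solution of (1.3) near $\bar z$ can be computed from the derivatives of order at most $k$ at two points.*

(c) *If $\varphi(t)/t^2\to\infty$ as $t\downarrow0$, then tLCL converges locally without any further assumption.*

*Proof* In each case we verify (S). For (a), Lemma 2.1 applies directly. For (c), the point $z^+=\bar z$ makes both residuals in (1.3) of order $O(\varepsilon^2)$.

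For (b), let $F_z$ be the linearization of $F$ at $x$, and put
$$E=F-F_z,\qquad \psi_z=f+\langle\lambda,E\rangle+\tfrac c2\|E\|^2 .$$
Take any $\hat x=\bar x+O(\varepsilon^2)$. Let $f_z$ be the Taylor polynomial of order $k$ of $\psi_z$ at $\hat x$, and set $G_z=G$, $\nu_z=0$. The $k$th derivative of $\psi_z$ is jointly continuous in its argument and in $z$. Hence, uniformly for $\|z^+-\bar z\|\le3\varepsilon$,

$$\|f_z'(x^+)-\psi_z'(x^+)\|=o(\|x^+-\hat x\|^{k-1}). \tag{2.3}$$

With $\psi_z$ in place of $f_z$, the difference $\Phi_z(z^+)-\Phi(z^+)$ would be
$$\big((F'(x^+)-F'(x))^{\rm T}(\lambda-\lambda^++cE(x^+)),\ -E(x^+),\ 0\big)=O(\varepsilon^2).$$
Therefore $\Phi_z(z^+)-\Phi(z^+)=O(\varepsilon^2)+o(\|x^+-\bar x\|)$. Lemma 2.1 gives a solution of the model problem. By semistability, every solution within $3\varepsilon$ of $\bar z$ satisfies $\|z^+-\bar z\|=O(\varepsilon^2)$.

At such a solution, (2.3) is $o(\varepsilon^{2k-2})$ and $F_z(x^+)=0$. Replace $\lambda^+$ by $\lambda^+-cF(x^+)$. The first residual in (1.3) then equals the left-hand side of (2.3), and the other conditions hold exactly. Taking $\hat x=\bar x$ proves (S).

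For $k\ge3$, take $\hat x$ from the solution of the SQP subproblem nearest to $z$. It has the required accuracy by Lemma 2.1 and semistability. The model is then determined by derivatives at $x$ and $\hat x$, and we take its solution nearest to $z$. □

We need a sufficient condition for $k$-stability. Let
$$D=\{\xi\in C\mid q(\xi)<0\},$$
and regard the empty set as noncontractible. The next tool is a constrained version of the classical principle that topologically nontrivial critical points persist (see, e.g., [3]). Its proof is the usual deformation argument.

**Proposition 2.1** *If $\bar z$ is semistable and $D$ is not contractible, then $\bar z$ is $k$-stable for every $k$, and tLCL converges locally for every forcing function.*

*Proof* We show that, for small $\eta$, (2.2) has a solution of norm at most 1 whenever $\nu\le\eta$ and the data are $\eta$-close to $(q,A,B)$ in $C^1$ on the ball $\|\xi\|\le2$. This gives $k$-stability. It also allows $f_z=\psi_z$ in the preceding two proofs, which gives (S) for exact LCL and hence for tLCL.

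It suffices to treat $\nu>0$, since $\nu=0$ follows by a limit. Put
$$\Pi=\tilde q+\frac{\|\tilde F\|^2+\|\tilde G_+\|^2}{2\nu},\qquad u=\tilde F(\xi)/\nu,\qquad v=\tilde G(\xi)_+/\nu .$$
The last two equations of (2.2) hold, and the first reads $\Pi'(\xi)=0$. By homogeneity, the residual of (1.5) is at least $2\kappa\|(\xi,u,v)\|$ for some $\kappa>0$. Thus, for $\|\xi\|\le2$,
$$2\kappa\|(\xi,u,v)\|\le\|\Pi'(\xi)\|+O(\eta)(1+\|(\xi,u,v)\|).$$
For small $\eta$, it follows that $\|\Pi'\|\ge\kappa$ on the annulus $1\le\|\xi\|\le2$, and that any critical point in the ball gives the required solution. Suppose that there is no critical point in the ball.

The set $D$ is semialgebraic. By Whitehead's theorem, some map $\Gamma:S^{j-1}\to D$, $j\ge0$, does not extend to the $j$-ball (with $S^{-1}=\emptyset$). Fix this map independently of $\eta$, scaled so that $\|\Gamma\|\le1/2$. Fix $\tau\in(0,\kappa/5)$ with $q\circ\Gamma\le-2\tau$. Extend $\Gamma$ radially to a map of the $j$-ball into $C\cap\{q\le0\}$.

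By (1.5) with $\xi=0$, the matrix $A$ has a right inverse $A^\dagger$, and there exists $\bar\xi$ with $A\bar\xi=0$, $B\bar\xi<0$. For $\xi\in C$ with $\|\xi\|\le1/2$, the contraction principle gives a continuous $\omega(\xi)=O(\eta)$ such that
$$\iota(\xi)=\xi+\sqrt\eta\,\bar\xi+A^\dagger\omega(\xi)$$
satisfies $\tilde F(\iota(\xi))=0$. For small $\eta$, also $\tilde G(\iota(\xi))<0$. Hence $\Pi\circ\iota\circ\Gamma$ is at most $\tau$ on the $j$-ball and less than $-\tau$ on its boundary.

Choose a smooth field $X$ with $\|X\|\le1$ and $\langle\Pi',X\rangle\le-\|\Pi'\|/2$. Move each point of $\iota\circ\Gamma$ along $X$ until $\Pi\le-\tau$. Crossing the annulus would decrease $\Pi$ by at least $\kappa/2>2\tau$, so trajectories stay in the ball. The stopping time is therefore finite and continuous.

At the endpoints, $\tilde q\le-\tau$, and the distance to $C$ is $O(\sqrt\eta)$ by Hoffman's bound. Projection onto $C$ thus gives a map of the $j$-ball into $D$. Its boundary values are uniformly close to $\Gamma$, hence homotopic to $\Gamma$ in $D$. This contradicts the choice of $\Gamma$. □

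Under SMFCQ and SOSC, the solution is semistable and $D=\emptyset$. The assumptions of [9] therefore imply $k$-stability for every $k$.

## 3 A lower bound under second-order sufficiency

All our examples have $\bar z=0$ and the single equality constraint $s+s^2=0$. Let $z(\rho)$ be the primal-dual point with $s=\rho>0$ and all other components zero. If $\varphi(t)=o(t^2)$, any solution of (1.3) at $z(\rho)$ has

$$s=s_\rho(1+o(1)),\qquad s_\rho=\frac{\rho^2}{1+2\rho}. \tag{3.1}$$

The equality multiplier and the penalty term enter only the $s$-component of the first residual in (1.3).

Consider the problem

$$\text{minimize }\tfrac12(x_1+x_2-s)^2+e(x_1,x_2,s)\quad\text{subject to}\quad s+s^2=0,\quad x_1,x_2\ge0, \tag{3.2}$$

where $e\in C^k$ vanishes at the origin together with its derivatives of order at most $k$. The origin is a local minimizer satisfying the linear independence constraint qualification and SOSC. An *evaluation* returns all derivatives of order at most $k$ at one point.

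**Theorem 3.1** *Let $k\ge2$ and $\varphi(t)=t^p$ with $p>2k-2$. There exists $\kappa>0$ such that, for every deterministic algorithm accessing the objective through evaluations, there are a problem (3.2) and a sequence $\rho_i\downarrow0$ for which the algorithm cannot solve (1.3) at $z(\rho_i)$ with fewer than $\kappa\log(1/\rho_i)$ evaluations.*

*Proof* Put $a=p/2-k+1>0$. We choose small numbers $s_i=s_{\rho_i}$ inductively, and set
$$n_i=\lfloor s_i^{-a/(3k)}\rfloor,\qquad\theta_i=s_i^{a/2}.$$
Take $n_i$ disjoint closed intervals of length $1/(6n_i)$ in $[1/4,3/4]$. For each such interval $I$, let $g_I$ be a smooth function with $g_I(t)=-t$ to the left of $I$ and $g_I(t)=t$ to the right. We can arrange that its derivatives up to order $k$ are $O(n_i^k)$ on bounded sets.

Fix a smooth function $\chi$ with compact support in $\{1/2<s<2\}$, equal to 1 near the segment $\{x\ge0,\ x_1+x_2=1,\ s=1\}$. Define
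$$e(x,s)=\sum_i\theta_is_i^k\,g_{I_i}(x_1/s_i)\,\chi(x/s_i,s/s_i),$$
where the intervals $I_i$ are still to be chosen. If $s_{i+1}<s_i/4$, the supports are disjoint. The $C^k$-norm of the $i$th term is $O(s_i^{a/6})$. Hence $e\in C^k$, and its derivatives up to order $k$ vanish for $s\le0$. Uniformly in our choices, the tolerance at $z(\rho_i)$ is $O(s_i^{p/2})=o(\theta_is_i^{k-1})$.

We claim that every solution of this subproblem has $x_1/s_i\in I_i$. By (3.1), only the $i$th term of $e$ is present there, and
$$\min\{x_j,\ x_1+x_2-s_i+o(s_i)\}=0,\qquad j=1,2.$$
Thus $x_1+x_2=s_i(1+o(1))$, and $\chi=1$ nearby. Subtracting the two stationarity conditions gives
$$\theta_is_i^{k-1}g_{I_i}'(x_1/s_i)-\mu_1+\mu_2=o(\theta_is_i^{k-1}).$$
To the left of $I_i$ we have $g_{I_i}'=-1$ and $\mu_2=0$. To the right we have $g_{I_i}'=1$ and $\mu_1=0$. Both cases are impossible, which proves the claim.

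With the earlier terms fixed, run the algorithm at $z(\rho_i)$. At each query, discard the candidate interval containing $x_1/s_i$, if there is one. Keep the larger of the two groups of candidates lying to the left and to the right. All surviving candidates give the same answer, and the number of candidates plus one is at most halved.

Continue for up to $\lfloor\log_2n_i\rfloor-2$ evaluations, treating an output as one further query. At least one candidate survives; call it $I_i$. By the claim, the algorithm has not produced a solution.

Finally, take $s_{i+1}$ smaller than half of every positive $s$-coordinate queried so far. Later terms then change no earlier answer. Since $\log n_i$ has the order of $\log(1/\rho_i)$, the assertion follows. □

The bisection adversary is classical; see [2] for its use with stationary points. What matters here is that, without strict complementarity, the linearization error opens a flat segment of length of order $\rho^2$. On this segment the subproblem is governed by the higher-order terms. For $k\ge3$, the worst-case cost of one subproblem thus jumps from two evaluations to at least order $\log(1/t)$ as $p$ passes $2k-2$. The bound concerns individual subproblems; the points $z(\rho_i)$ need not lie on one trajectory.

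## 4 Unsolvable linearly constrained Lagrangian subproblems

We now replace the segment by a polytope, arranged so that the objective rises across some facets and falls across the others.

Let $K$ be a nonempty finite simplicial complex of dimension at most 5. By attaching pendant edges, we may assume that it has at least 13 vertices. In a cyclic 12-polytope on these vertices, any six vertices span a face, so the boundary contains $K$. The barycentric subdivision of this boundary is again the boundary of a simplicial polytope $Q$. It is obtained by successively placing rational points slightly beyond the faces [5]. Translate $Q$ so that $0\in\operatorname{int}Q$.

Let $a_j$, $j\in J$, be the vertices of $Q$. Let $J_-$ index the vertices of the subdivided $K$, which is an induced subcomplex, and let $J_+=J\setminus J_-$. Define
$$P=\{y\in\mathbf R^{12}\mid\langle a_j,y\rangle\le1\ \ \forall j\in J\},\qquad\gamma_\pm(y)=\max_{j\in J_\pm}\langle a_j,y\rangle,\qquad\gamma=\max\{\gamma_+,\gamma_-\}.$$
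Put $b_j=\pm a_j$ for $j\in J_\pm$, and $O_\pm=\{\gamma_\pm>\gamma_\mp\}$. Since $Q$ is simplicial,

$$\text{the vectors } b_j \text{ active at any point of } P \text{ are linearly independent.} \tag{4.1}$$

Let $Y$ be the cone generated by $(a_j,1)$, $j\in J_-$. It has nonempty interior, and we describe it by its facet inequalities. Consider the following problem in $(y,w,\alpha,\beta,s)\in\mathbf R^{12}\times\mathbf R^{12}\times\mathbf R^3$:

$$\begin{array}{ll}\text{minimize}&\frac12\alpha^2+\frac12\beta^2-\langle w,y\rangle+s\beta\\ \text{subject to}&s+s^2=0,\qquad\langle a_j,y\rangle\le\alpha+s\ \ (j\in J_+),\qquad(w,\beta)\in Y.\end{array} \tag{4.2}$$

Its data are rational and computable from $K$. The origin, with zero multipliers, is a KKT point.

**Lemma 4.1** *For fixed $s\ge0$, every stationary point of (4.2) in the remaining variables has $y\in sP$ and $(w,\alpha,\beta)=0$. The solution $\bar z=0$ is semistable. Both $D$ and $O_-$ are homotopy equivalent to $K$, and $O_+$ is simply connected.*

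*Proof* Stationarity for fixed $s$ means that there are $m_j\ge0$ with

$$\begin{gathered}\sum_Jm_jb_j=0,\qquad\alpha=\sum_{J_+}m_j,\qquad(w,\beta)=\sum_{J_-}m_j(a_j,1),\\ \langle a_j,y\rangle\le\alpha+s\ \ (j\in J_+),\qquad\langle a_j,y\rangle\le\beta+s\ \ (j\in J_-),\end{gathered} \tag{4.3}$$

where the $j$th inequality is an equality if $m_j>0$. Multiplying the first equation by $y$ gives $\alpha(\alpha+s)=\beta(\beta+s)$, so $\alpha=\beta$. If $\alpha>0$, all indices with $m_j>0$ are active at $y/(\alpha+s)\in P$, contrary to (4.1). This proves the first assertion.

With $s=0$, it follows that $\xi=0$ in (1.5). The direction with $y=0$, $s=0$, $\alpha=1$ and $(w,\beta)\in\operatorname{int}Y$ satisfies all inequalities strictly. Hence $v=0$, and then $u=0$. Thus $\bar z$ is semistable.

For $s=0$ and fixed $y$, the minimum of the objective is $\frac12(\gamma_+(y))_+^2-\frac12(\gamma_-(y))_+^2$. So $D$ projects onto $O_-$, with convex fibers. To obtain a continuous section, take $\alpha=(\gamma_+(y))_+$ and glue locally constant choices of $(w,\beta)$ by a partition of unity. Straight-line homotopies in the fibers give $D\simeq O_-$.

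Recall that the complement of an induced subcomplex deformation retracts onto the subcomplex induced by the other vertices. The set $O_-\cap\partial P$ is the complement of the facets indexed by $J_+$. Apply this retraction in the barycentric subdivision of $\partial P$, which is isomorphic to that of $\partial Q$. It shows that $O_-$ is homotopy equivalent to the subcomplex of $\partial Q$ induced by $J_-$, that is, to $K$. Likewise, $O_+$ is homotopy equivalent to the subcomplex induced by $J_+$, and hence to $S^{11}\setminus K$. The latter is simply connected by general position. □

We use Smale's relative $h$-cobordism theorem ([15, §3]; see also [12]) in the following form. *Let $W$ be a compact smooth cobordism of dimension at least 6 between manifolds with boundary $V_-$ and $V_+$, with a given product structure on its side boundary. If $W$, $V_-$, $V_+$ are simply connected and $H_*(W,V_-)=0$, then this product structure extends to $W$.*

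Removing critical points by handle cancellation is a known technique; see [11]. Such removals are in general only $C^1$-small, whereas higher-order terms of a smooth problem are $C^2$-small. The flat set $sP$ overcomes this difficulty, because condition (4.4) below is unchanged when $g$ is multiplied by an arbitrarily small positive number.

**Lemma 4.2** *If $K$ is contractible, there is a polynomial $g$ on $\mathbf R^{12}$ such that*

$$-g'(y)\notin T(y):=\operatorname{cone}\{b_j\mid\langle a_j,y\rangle=1\}\qquad\forall y\in P, \tag{4.4}$$

*where the cone generated by the empty set is $\{0\}$.*

*Proof* The graph of $T$ is closed and $P$ is compact. So (4.4) survives $C^1$-approximation, and it suffices to find a smooth $g$. Put
$$h_\pm(y)=\log\sum_{J_\pm}\exp\langle a_j,y\rangle,\qquad h=h_+-h_- .$$
Then $h'(y)=\sum_J\pi_j(y)b_j$, with positive weights summing to 1 over each of $J_+$ and $J_-$. With $c_0=\log|J|$, the standard bounds for these functions and for the entropy of their weights give

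$$|h-(\gamma_+-\gamma_-)|\le c_0,\qquad|\langle h'(y),y\rangle-h(y)|\le c_0. \tag{4.5}$$

Suppose that $\|y_i\|\to\infty$, that $h(y_i)$ is bounded, and that $y_i/\gamma(y_i)\to\bar y$. Then $\gamma_+(\bar y)=\gamma_-(\bar y)=1$, and consequently

$$\pi_j(y_i)\to0\quad\text{for every } j \text{ inactive at }\bar y. \tag{4.6}$$

Fix $R>c_0$, and let $W=\{|h|\le R\}$ and $V_\pm=\{h=\pm R\}$. By (4.5), wherever $|h|\ge R$ the radial derivative of $h$ is nonzero and has the sign of $h$. A ray from the origin meets $V_\pm$ exactly when it lies in $O_\pm$, and it then does so once. Hence $W$ is star-shaped and $V_\pm\simeq O_\pm$. By Lemma 4.1, $V_-$ is contractible and $V_+$ is simply connected.

The function $h_+$ is proper and bounded below on $W$. By (4.1) and (4.6), the gradients of $h_+$ and $h_-$ are linearly independent on $W$ outside a compact set. For large $r$, the map $(h,h_+)$ is therefore a proper submersion over $[-R,R]\times[r,\infty)$, hence a trivial bundle. Thus $W_r=W\cap\{h_+\le r\}$ is a compact cobordism whose side is a product with height function $h$. This truncation does not change the homotopy types of $W$ and $V_\pm$.

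By Smale's theorem, the product structure extends to $W_r$. Let $\hat h$ be its height function, with values in $[-R,R]$, and extend it by $h$ outside $W_r$. Then $\hat h$ is continuous and piecewise smooth. Near every point, the pieces have a common direction of strict increase. On $V_\pm$ take a transversal direction, and on the side, including its corners, take the product direction. Mollifying the compactly supported function $\hat h-h$ therefore gives a smooth $\tilde h$ without critical points, equal to $h$ outside a compact set.

We claim that $g(y)=\tilde h(\ell y)$ satisfies (4.4) for large $\ell$. Otherwise there are $\ell_i\to\infty$ and $y_i\in\partial P$, with $y_i\to\bar y$, such that

$$\sum_J\big(\pi_j(\ell_iy_i)+m_{ij}\big)b_j=0, \tag{4.7}$$

where $m_{ij}\ge0$ vanishes for $j$ inactive at $y_i$.

If $\gamma_+(y_i)>\gamma_-(y_i)$, only indices in $J_+$ are active. Multiplying (4.7) by $\ell_iy_i$ then gives $\langle h'(\ell_iy_i),\ell_iy_i\rangle\le0$, and (4.5) yields $|h(\ell_iy_i)|\le c_0$. The opposite case is symmetric. In the case of equality, the same bound follows directly from (4.5).

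So (4.6) applies. Divide (4.7) by the sum of its coefficients, which is at least 2, and pass to a limit. The result contradicts (4.1) at $\bar y$. □

We say that a method *breaks down* at $\bar z$ if there are a fixed neighborhood of $\bar z$ and points $z\to\bar z$ whose subproblems have no solution in that neighborhood.

**Proposition 4.1** *Let $K$ be contractible and $c\ge0$.*

(a) *Let $k\ge2$ and $\varphi(t)=o(t^{2k-2})$. There exists $e\in C^k$, vanishing at the origin together with its derivatives of order at most $k$, whose addition to the objective of (4.2) makes tLCL break down.*

(b) *There are homogeneous polynomials $e$ of every sufficiently large degree whose addition makes exact LCL break down.*

*Proof* For (a), take $g$ from Lemma 4.2 and cut it off smoothly outside a neighborhood of $P$. Let $\chi$ be smooth, supported in $(1/2,2)$, and equal to 1 near 1. Choose $\rho_i$ so that $s_i=s_{\rho_i}=4^{-i}$, and set
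$$e(y,s)=\sum_i\theta_is_i^k\,g(y/s_i)\,\chi(s/s_i),\qquad0<\theta_i\le1,\quad\theta_i\to0.$$
The supports are disjoint, so $e$ has the required smoothness and vanishing derivatives. Uniformly in the choice of the $\theta_i$, we have $\sigma(z(\rho_i))=O(\rho_i)$. The tolerance is therefore at most $\delta_is_i^{k-1}$, with a sequence $\delta_i\to0$ independent of that choice. Take $\theta_i=\min\{1,\sqrt{\delta_i}+1/i\}$, and put $\eta_i=\theta_is_i^{k-2}$.

For (b), take the polynomial $g$ itself and $e(y,s)=s^dg(y/s)$, with $d\ge\max\{3,\deg g\}$. Use the same $s_i$ and put $\eta_i=s_i^{d-2}$.

In either case, suppose that the method does not break down. Then, along a subsequence, the subproblems at $z(\rho_i)$ have solutions tending to 0. By (2.1), these solutions are $O(s_i)$. Divide them by $s_i$. We obtain a bounded sequence whose $s$-component tends to 1 by (3.1). It satisfies (4.3), with the first equation replaced by

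$$\eta_ig'(y_i)+\sum_Jm_{ij}b_j=o(\eta_i), \tag{4.8}$$

and with errors $o(1)$ in the other relations, including the equalities for $m_{ij}>0$.

The $m_{ij}\ge0$ are bounded. Along a further subsequence, the limit solves (4.3) with $s=1$. By Lemma 4.1, $y_i\to\bar y\in P$ and $\alpha_i,\beta_i\to0$. Hence, for large $i$, every $j$ with $m_{ij}>0$ is active at $\bar y$. Dividing (4.8) by $\eta_i$ and using that $T(\bar y)$ is closed, we obtain $-g'(\bar y)\in T(\bar y)$. This contradicts (4.4). □

It remains to make the solution $k$-stable. We use the following consequence of Novikov's theorem (see [16, Appendix]): *contractibility of finite simplicial complexes of dimension at most 5 is undecidable.* It is semidecidable, since by simplicial approximation one can search for a contraction. The idea of playing such a result against Tarski's theorem comes from Nabutovsky's work in real algebraic geometry [13].

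**Theorem 4.1** *For every $k\ge2$ there is a problem (4.2), in 27 variables, whose solution $\bar z=0$ is $k$-stable and has the following properties.*

(a) *For every $C^2$ problem with the same derivatives up to order two at the origin, the three quadratic methods converge locally. If such a problem is of class $C^k$, tLCL with $\varphi(t)=\theta t^{2k-2}$ also converges locally, for every $\theta>0$.*

(b) *For every $\varphi(t)=o(t^{2k-2})$, tLCL breaks down on some $C^k$ problem with the same derivatives up to order $k$ at the origin.*

(c) *Exact LCL breaks down on some polynomial problem with the same derivatives up to order $k$ at the origin.*

*Proof* By Lemma 4.1 and Proposition 2.1, the solution of (4.2) is $k$-stable whenever $K$ is not contractible. If it failed to be $k$-stable for every contractible $K$, then deciding $k$-stability would decide contractibility. So some contractible $K$ gives a $k$-stable solution. Now apply Theorem 2.1 and Proposition 4.1. □

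Thus the forcing term in Theorem 2.1(b) cannot be improved by any factor tending to zero. On the polynomial problem in (c), all three quadratic methods converge quadratically. Hence stability of the linearized problem, to any fixed order, cannot replace (S) for exact LCL.

These solutions are necessarily not local minimizers. The proof does not exhibit $K$, although a search testing contractibility and $k$-stability will terminate and find one.

## 5 Weakest second-order hypotheses

Consider the following question for a fixed method. The input is a problem (1.1) with rational polynomial data of degree at most two, together with a rational semistable solution $\bar z$. *Does the method converge locally at $\bar z$ for every $C^2$ problem with the same derivatives up to order two at $\bar x$?* For LCL methods, $G$ is affine, as always. By [9], SMFCQ and SOSC imply a positive answer.

**Theorem 5.1**

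(a) *For each of the three quadratic methods, the question is decidable.*

(b) *For tLCL with $\varphi(t)/t^2\to\infty$, the answer is always positive.*

(c) *For tLCL with any fixed $\varphi(t)=o(t^2)$, the inputs with a positive answer do not form a recursively enumerable set, even in 27 variables. For exact LCL, this remains true if only polynomial problems are admitted.*

*Proof* For (a), note that the subproblem at $z$ is a semialgebraic system. Its parameters are $z$ and the derivatives of $(f,F,G)$ of orders $j=0,1,2$ at $x$. We claim that (S) fails for some admissible problem if and only if the following sentence holds:

> There exists $\delta>0$ such that for every $\eta>0$ there are $z$ with $\|z-\bar z\|<\eta$, and corrections $c_j$ to these derivatives, for which the corrected subproblem has no solution within $\delta$ of $\bar z$. Here $\|c_j\|\le\eta\|x-\bar x\|^{2-j}$, the correction $c_2$ is symmetric, and all $c_j$ vanish if $x=\bar x$.

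Necessity follows from Taylor's formula. Conversely, take $\eta_i\to0$ and corresponding points $z_i$. If $x_i=\bar x$ infinitely often, the input problem itself violates (S). Otherwise, pass to a subsequence with $0<\|x_{i+1}-\bar x\|\le\|x_i-\bar x\|/4$. Add to the data the quadratic polynomials with derivatives $c_j$ at $x_i$, each cut off at radius $\|x_i-\bar x\|/2$. Their supports are disjoint and their $C^2$-norms are $O(\eta_i)$. The resulting problem is admissible and violates (S). This proves the claim, and the sentence is decidable by Tarski's theorem.

Assertion (b) is Theorem 2.1(c).

For (c), apply Lemma 4.1, Proposition 2.1, and Proposition 4.1 with $k=2$. In both versions of the question, the answer for (4.2) is positive exactly when $K$ is not contractible. Contractibility is semidecidable but undecidable, so its complement is not recursively enumerable. □

For the three quadratic methods, the weakest second-order hypothesis at a semistable solution can therefore be checked by an algorithm. For exact LCL, and for tLCL with $\varphi(t)=o(t^2)$, every sufficient second-order condition with checkable certificates misses infinitely many inputs for which convergence is guaranteed.

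## References

1. Bonnans, J.F.: Local analysis of Newton-type methods for variational inequalities and nonlinear programming. Appl. Math. Optim. **29**, 161–186 (1994)
2. Chewi, S., Bubeck, S., Salim, A.: On the complexity of finding stationary points of smooth functions in one dimension. In: Algorithmic Learning Theory (2023)
3. Corvellec, J.-N., Hantoute, A.: Homotopical stability of isolated critical points of continuous functionals. Set-Valued Anal. **10**, 143–164 (2002)
4. Dontchev, A.L., Rockafellar, R.T.: Convergence of inexact Newton methods for generalized equations. Math. Program. **139**, 115–137 (2013)
5. Ewald, G., Shephard, G.C.: Stellar subdivisions of boundary complexes of convex polytopes. Math. Ann. **210**, 7–16 (1974)
6. Facchinei, F., Pang, J.-S.: Finite-Dimensional Variational Inequalities and Complementarity Problems. Springer, New York (2003)
7. Gfrerer, H., Outrata, J.V.: On a semismooth* Newton method for solving generalized equations. SIAM J. Optim. **31**, 489–517 (2021). Numbering as in arXiv:1904.09167
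8. Izmailov, A.F., Kurennoy, A.S.: Abstract Newtonian frameworks and their applications. SIAM J. Optim. **23**, 2369–2396 (2013)
9. Izmailov, A.F., Solodov, M.V.: Inexact Josephy–Newton framework for generalized equations and its applications to local analysis of Newtonian methods for constrained optimization. Comput. Optim. Appl. **46**, 347–368 (2010)
10. Izmailov, A.F., Solodov, M.V.: Newton-Type Methods for Optimization and Variational Problems. Springer, Cham (2014)
11. King, H.: The number of critical points in Morse approximations. Compos. Math. **34**, 285–288 (1977)
12. Milnor, J.: Lectures on the h-Cobordism Theorem. Princeton University Press, Princeton (1965)
13. Nabutovsky, A.: Nonrecursive functions in real algebraic geometry. Bull. Am. Math. Soc. **20**, 61–65 (1989)
14. Robinson, S.M.: A quadratically convergent algorithm for general nonlinear programming problems. Math. Program. **3**, 145–156 (1972)
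15. Smale, S.: On the structure of manifolds. Am. J. Math. **84**, 387–399 (1962)
16. Tancer, M.: Recognition of collapsible complexes is NP-complete. Discrete Comput. Geom. **55**, 21–38 (2016). arXiv:1211.6254
17. Tarski, A.: A Decision Method for Elementary Algebra and Geometry, 2nd edn. University of California Press, Berkeley (1951)
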